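# Integrated functionals of volatility: A short proof of the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacod and Rosenbaum showed that the time integral of a smooth function of the volatility matrix can be estimated at the parametric rate, using a bias-corrected Riemann sum of local estimators. We give a short proof of their functional stable central limit theorem. In each window we join the spot volatility to its estimator by a semimartingale and apply Itô's formula once. The bias correction then offsets the main second-order term. Jumps are removed by a pathwise inequality, and overlapping and nonoverlapping windows are treated together. The proof covers all the test functions, windows and truncation levels of the original theorem, under weaker assumptions on the process.

## 1. Introduction

Suppose that a process $X$ is recorded at the times $0,\Delta_n,2\Delta_n,\dots$, where $\Delta_n\to0$. In this introduction we take $X$ continuous and one-dimensional, with $dX_t=b_t\,dt+\sigma_t\,dW_t$ and $c=\sigma^2$. The problem is to estimate
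$$V(g)_t=\int_0^t g(c_s)\,ds .$$
For $g(x)=x^2$ this is the quarticity.

Let $\widehat c_s$ be the realized variance over $(s,s+h]$ divided by $h=k_n\Delta_n$. Mykland and Zhang [13] studied Riemann sums of $g(\widehat c_s)$ for power functions and fixed $k_n$. Jacod and Rosenbaum [7] took $\Delta_n^{-1/3}\ll k_n\ll\Delta_n^{-1/2}$ and subtracted $g''(\widehat c_s)\widehat c_s^{\,2}/k_n$ from each summand. Their main result, [7, Theorem 3.2], is a stable central limit theorem with rate $1/\sqrt{\Delta_n}$ and the efficient variance, valid in any dimension and with summable jumps. It has been extended to larger windows [6], larger classes of test functions [11], jackknife corrections [10], long-memory volatility [9] and general kernels [1].

The estimation error can be analysed in two ways.

(1) One can expand $g(\widehat c_s)$ around $c_s$ and estimate conditional moments of $\widehat c_s-c_s$. This is the method of [7] and, as far as we know, of its extensions. In [7] it requires expansions of second and fourth moments of increments, a modulus of continuity for the drift, and bounds on double sums within a window. The remainders are split into $k_n$ interlaced martingales, and nonoverlapping windows need a second decomposition. The estimates for jumps and for Riemann sums come from [5].

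(2) One can let the estimator build up in continuous time, as we do here. Let $Q_t$ be the realized variance at time $t$, including the unfinished increment, which we write as $\sqrt{\Delta_n}\,\eta_t$. For $s\le t\le s+h$, set
$$Y_t=\frac{Q_t-Q_s}{h}+\frac{s+h-t}{h}\,c_t .$$
This is a forecast of $\widehat c_s$: it uses the path up to $t$, and the current volatility for the rest of the window. It runs from $c_s$ to $\widehat c_s$, and
$$dY_t=\frac{2\sqrt{\Delta_n}}{h}\,\eta_t\,dX_t+\frac{s+h-t}{h}\,dc_t .$$
In Itô's formula for $g(Y)$, the integral against $X$ produces the Gaussian limit. The main second-order term is $2\Delta_nh^{-2}\int_s^{s+h} g''(Y_t)\eta_t^2c_t\,dt$. Since $\eta^2$ averages to $c/2$, this is the bias $g''(c)c^2/k_n$.

With the second method, all the steps listed under (1) that concern the continuous part of $X$ are replaced by one identity, one oscillation bound and one averaging lemma. For the jumps, we observe that truncation at level $u_n$ bounds the spot estimators by $u_n^2/\Delta_n$. This crude bound already gives exactly the range of truncation levels in [7]. The only distributional limit theorem we quote is the general stable limit theorem for Brownian integrals.

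Several ingredients are borrowed. Truncation is due to Mancini [12], and cutting off $g$ is the spatial localization of Li, Todorov and Tauchen [11]. The study of discretization errors through averages of $\eta$ and $\eta^2$ goes back to Rootzén [15] and Jacod and Protter [4]. Linear weights relating integrated and spot quantities appear in Mykland and Zhang [14]. For quadratic statistics, Guo [2, Lemma A.3] handles the covariation of $X$ and $c$ by an $L^2$ approximation similar to ours. We have not found elsewhere the use of Itô's formula along $Y$ to prove this theorem.

Section 2 gives the assumptions, Section 3 states the theorem, and Section 4 proves it.

## 2. Setting and assumptions

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfying the usual conditions, with a $d$-dimensional Brownian motion $W$. Norms of vectors and matrices are Euclidean, $^*$ is the transpose, and $\mathcal M_d^+$ is the cone of symmetric nonnegative $d\times d$ matrices. We write $\Delta X_t$ for the jump at $t$, and $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. Convergence in probability, uniformly on bounded time intervals, is abbreviated u.c.p. Let $r\in[0,1)$.

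**Assumption (B-$r$).** The process $X$ is adapted, càdlàg and $\mathbb R^d$-valued, and
$$X_t=X_0+X'_t+\sum_{s\le t}\Delta X_s,\qquad X'_t=\int_0^tb'_s\,ds+\int_0^t\sigma_s\,dW_s,\tag{2.1}$$
where:

- $b'$ and $\sigma$ are optional, and bounded on each $[0,\tau_m)$ for some stopping times $\tau_m\uparrow\infty$;
- $c=\sigma\sigma^*$ is a semimartingale;
- $\sum_{s\le t}\|\Delta X_s\|^r<\infty$ a.s. for all $t$, the sum being over the jump times.

This is implied by Assumption (A-$r$) of [7]. There, $c$ is an Itô semimartingale, and the jumps of $X$ are given by a function $\delta$ and a Poisson measure with intensity $dt\otimes\lambda(dz)$. Before $\tau_m$, the drift $b$ and $\sigma$ are bounded and $\|\delta\|^r\wedge1\le J_m$, with $J_m$ being $\lambda$-integrable. Since $r<1$, the process $b'=b-\int\delta1_{\{\|\delta\|\le1\}}\,d\lambda$ is bounded on $[0,\tau_m)$, and (2.1) holds. The last condition follows from
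$$\mathbb E\sum_{s\le t\wedge\tau_m}\big(\|\Delta X_s\|^r\wedge1\big)\le t\int J_m\,d\lambda .$$

## 3. The results

### 3.1. The estimators

Given integers $k_n\ge1$ and levels $u_n\in(0,\infty]$, the spot estimators are
$$\widehat c^{\,n}_i=\frac1{k_n\Delta_n}\sum_{j=0}^{k_n-1}\Delta^n_{i+j}X\,(\Delta^n_{i+j}X)^*\,1_{\{\|\Delta^n_{i+j}X\|\le u_n\}}.\tag{3.1}$$

Let $g$ be a $C^3$ function on $\mathcal M_d^+$. As the cone is closed and convex, Whitney's extension theorem lets us view $g$ as the restriction of a $C^3$ function on all $d\times d$ matrices. The letters $\alpha,\beta$ denote pairs of indices, and are summed when they appear both as subscripts and as superscripts. Put
$$\Sigma^{jk,lm}(x)=x^{jl}x^{km}+x^{jm}x^{kl},\qquad \gamma=\partial^2_{\alpha\beta}g\;\Sigma^{\alpha\beta},\qquad g_n=g-\frac{\gamma}{2k_n}.\tag{3.2}$$
The overlapping and nonoverlapping estimators of [7] are
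$$V'(g)^n_t=\Delta_n\sum_{i=1}^{[t/\Delta_n]-k_n+1}g_n(\widehat c^{\,n}_i),\qquad V''(g)^n_t=k_n\Delta_n\sum_{i=0}^{[t/k_n\Delta_n]-1}g_n(\widehat c^{\,n}_{ik_n+1}).\tag{3.3}$$

### 3.2. The central limit theorem

**Theorem 3.1.** *Let (B-$r$) hold for some $r\in[0,1)$, and let*
$$k_n^2\Delta_n\to0,\qquad k_n^3\Delta_n\to\infty.\tag{3.4}$$
*Let $g$ be $C^3$ on $\mathcal M_d^+$ and satisfy there, for some $K>0$ and $p\ge3$,*
$$\|\partial^jg(x)\|\le K(1+\|x\|^{p-j}),\qquad j=0,1,2,3.\tag{3.5}$$
*Assume one of the following:*

*(i) $X$ is continuous, and $u_n/\Delta_n^{\varepsilon}\to\infty$ for some $\varepsilon<1/2$;*

*(ii) $u_n\asymp\Delta_n^{\varpi}$, where $\frac{2p-1}{2(2p-r)}\le\varpi<\frac12$.*

*Then both processes*
$$\frac{V'(g)^n-V(g)}{\sqrt{\Delta_n}}\qquad\text{and}\qquad\frac{V''(g)^n-V(g)}{\sqrt{\Delta_n}}$$
*converge stably in law, in the Skorokhod space, to*
$$Z_t=\int_0^t\sqrt{\Gamma_s}\,dW'_s,\qquad \Gamma_s=\partial_\alpha g(c_s)\,\partial_\beta g(c_s)\,\Sigma^{\alpha\beta}(c_s).\tag{3.6}$$
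*Here $W'$ is a Brownian motion independent of $\mathcal F$, defined on an extension of the space. Moreover, the difference of the two processes tends to $0$ u.c.p.*

**Remark 3.2.** Given $\mathcal F$, the limit $Z$ is a continuous centered Gaussian martingale with variance $\int_0^t\Gamma_s\,ds$. So Theorem 3.1 contains [7, Theorem 3.2]. It also allows a drift with no path regularity, and an arbitrary semimartingale $c$, which may for instance jump at fixed times.

**Remark 3.3.** Both normalized errors turn out to have the same leading term $\int\partial_\alpha g(c)\,dU^\alpha$, where $U$ is the normalized error of the realized covariance of $X'$. This term involves no window, which explains the equality of variances noted in [7, Remark 3.4].

**Example 3.4 (Quarticity).** If $d=1$ and $g(x)=x^2$, then $g_n(x)=(1-2/k_n)x^2$ and $\Gamma=8c^4$.

## 4. Proofs

Besides Itô's formula, the Doob and Burkholder–Davis–Gundy (BDG) inequalities and the Kunita–Watanabe decomposition, we use two general facts.

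**(F1)** If $S$ is a semimartingale and the $H^n$ are predictable, with $|H^n|\le a_n$ for constants $a_n\to0$, then $\int H^n\,dS\to0$ u.c.p. See [8, Theorem I.4.31].

**(F2)** Let the $H^n$ be $\mathbb R^d$-valued and progressively measurable, with $\mathbb E\int_0^t\|H^n_s\|^2ds<\infty$ for all $t$. Let $\Gamma\ge0$ be bounded, adapted and càdlàg. Suppose that for all $t$, in probability,
$$\int_0^tH^n_s\,ds\to0,\qquad\int_0^t\|H^n_s\|^2ds\to\int_0^t\Gamma_s\,ds .$$
Then the processes $\int (H^n)^*dW$ converge stably in law to $\int\sqrt\Gamma\,dW'$, with $W'$ a Brownian motion independent of $\mathcal F$. This is a special case of the theorem of Jacod [3]; see also [8, Theorem IX.7.3]. The one-dimensional version goes back to [15].

We begin by localizing. Write $c=N+A$, where $N$ is a local martingale with bounded jumps and $N_0=0$, and $A$ is adapted with finite variation [8, Proposition I.4.17]. Let $|A|_t=\|A_0\|+\int_0^t\|dA_s\|$, and
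$$\tau=\tau_m\wedge\inf\{t:\|N_t\|+|A|_t\ge m\}.$$
The volatility of $X$ stopped at $\tau$ is
$$c\,1_{[0,\tau)}=N_{\cdot\wedge\tau}+\big(A1_{[0,\tau)}-N_\tau1_{[\tau,\infty)}\big).$$
Stopping changes none of the processes in Theorem 3.1 before time $\tau$, and $\tau\to\infty$ as $m\to\infty$. Hence we may work under the following assumption.

**Assumption (SB-$r$).** Assumption (B-$r$) holds with $b'$ and $\sigma$ bounded. Further, $c=N+A$, where $N$ is a bounded martingale and $|A|_\infty$ is bounded.

Fix $T>0$. Constants $K$ may depend on $T$, but never on $n$. For measurable processes we use the norms
$$\|H\|_2=\Big(\mathbb E\int_0^T\|H_t\|^2dt\Big)^{1/2},\qquad\|S\|_{\sup}=\mathbb E\sup_{t\le T}\|S_t\|.$$
We usually omit the index $n$ from auxiliary objects. In particular,
$$h=k_n\Delta_n,\qquad\kappa=\frac h{\sqrt{\Delta_n}},\qquad\text{so that}\quad\kappa\to0,\quad\frac h{\kappa^2}=\frac1{k_n}.\tag{4.1}$$
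We take $n$ so large that $\kappa\le1$. Then $\Delta_n\le h\le1/k_n$.

### 4.1. Estimates

(1) We call the intervals $((i-1)\Delta_n,i\Delta_n]$ *cells*. Let $\underline t$ be the left endpoint of the cell containing $t$, and set
$$\eta_t=\frac{X'_t-X'_{\underline t}}{\sqrt{\Delta_n}},\qquad Q_t=\sum_{i:\,i\Delta_n<t}\Delta_i^nX'(\Delta_i^nX')^*+\Delta_n\,\eta_t\eta_t^*,$$
with $\eta_0=0$. By BDG, $\mathbb E\|\eta_t\|^q\le K_q$ for all $q>0$. So for any measurable process $H$, the Cauchy–Schwarz inequality gives
$$\mathbb E\int_0^T|H_t|\,(1+\|\eta_t\|^2)\,dt\le K\|H\|_2.\tag{4.2}$$
The product formula, applied on each cell, gives
$$Q_t=\int_0^tc_v\,dv+\sqrt{\Delta_n}\,U_t,\qquad\text{where}\quad U_t^{jk}=\int_0^t\big(\eta^j\,dX'^k+\eta^k\,dX'^j\big).\tag{4.3}$$
The drift and diffusion coefficients of $U$ are bounded by $K\|\eta\|$. Hence, by BDG and Hölder's inequality,
$$\mathbb E\sup_{v\le2h}\|U_{t+v}-U_t\|^q\le K_qh^{q/2},\qquad q\ge2.\tag{4.4}$$

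(2) A single process will control all approximations within a window. With $I_t=[(t-h)^+,t+h]$, put
$$\rho_t=1_{\{t\le h\}}+\sup_{v,w\in I_t}\|c_v-c_w\|+\frac1\kappa\sup_{v,w\in I_t}\|U_v-U_w\|.$$
The function $F(t)=\mathbb E(\|N_t\|^2+|A|_t)$ is bounded and nondecreasing. Doob's inequality and the boundedness of $|A|_\infty$ give
$$\mathbb E\sup_{v,w\in I_t}\|c_v-c_w\|^2\le K\big(F(t+h)-F((t-h)^+)\big).$$
The integral of the right side over $[0,T]$ is at most $Kh$. Together with (4.4), this yields
$$\|\rho\|_2^2\le K\Big(h+\frac h{\kappa^2}\Big)\le\frac K{k_n}.\tag{4.5}$$

(3) The next lemma says that $\eta$ averages to $0$ and $\eta\eta^*$ averages to $c/2$.

**Lemma 4.1.** *(a) Let $H$ be a real process, not depending on $n$, with $\|H\|_2<\infty$. Let the $\phi_n$ be nonrandom Borel functions with $|\phi_n|\le1$. Then*
$$\Big\|\int_0^\cdot\phi_n(t)H_t\,\eta_t\,dt\Big\|_{\sup}\to0.$$

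*(b) If $f$ is locally Lipschitz on $\mathcal M_d^+$, then for all $\alpha,\beta$,*
$$\Big\|\int_0^\cdot f(c_t)\,d[U^\alpha,U^\beta]_t-\int_0^\cdot f(c_t)\,\Sigma^{\alpha\beta}(c_t)\,dt\Big\|_{\sup}\le\frac K{\sqrt{k_n}}.$$

*Proof.* Let $S$ be a component of $X'$ or of $U$, and let $\phi_t$ be either $\phi_n(t)$ or $f(c_{\underline t})$. The process $\Phi_t=\int_t^{\underline t+\Delta_n}\phi_v\,dv$ is predictable, is bounded by $K\Delta_n$, and vanishes at the right endpoint of each cell. Integrating by parts on each cell, we get
$$\int_0^t\phi_v(S_v-S_{\underline v})\,dv=\int_0^t\Phi_v\,dS_v-\Phi_t(S_t-S_{\underline t}).$$
The drift and diffusion coefficients of $S$ are bounded in $L^2$, so Doob's inequality gives
$$\Big\|\int_0^\cdot\phi_t\,\frac{S_t-S_{\underline t}}{\sqrt{\Delta_n}}\,dt\Big\|_{\sup}\le K\sqrt{\Delta_n}.\tag{4.6}$$

(a) Taking $S=X'^j$ proves the claim for $H=1$. It follows for $H=\xi1_{(v,w]}$, where $\xi$ is any bounded random variable. These processes span a dense subspace of $L^2(\Omega\times[0,T])$. By (4.2), the norm in (a) is at most $K\|H\|_2$ for all $n$, so the claim extends to every $H$.

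(b) The density of $[U^{jk},U^{lm}]$ is
$$\eta^j\eta^lc^{km}+\eta^j\eta^mc^{kl}+\eta^k\eta^lc^{jm}+\eta^k\eta^mc^{jl}.$$
It becomes $\Sigma^{jk,lm}(c)$ when $\eta\eta^*$ is replaced by $c/2$. After absorbing an entry of $c$ into $f$, it therefore suffices to bound $\int_0^\cdot f(c_t)(\eta_t\eta_t^*-c_t/2)\,dt$. By (4.3),
$$\eta_t\eta_t^*=\frac{U_t-U_{\underline t}}{\sqrt{\Delta_n}}+\frac1{\Delta_n}\int_{\underline t}^tc_v\,dv .$$
So, up to an error of at most $K\rho_t(1+\|\eta_t\|^2)$, the integrand equals
$$f(c_{\underline t})\,\frac{U_t-U_{\underline t}}{\sqrt{\Delta_n}}+f(c_{\underline t})\,c_{\underline t}\Big(\frac{t-\underline t}{\Delta_n}-\frac12\Big).$$
The error contributes at most $K/\sqrt{k_n}$, by (4.2) and (4.5). The first term contributes at most $K\sqrt{\Delta_n}$, by (4.6). The second has integral zero over each cell, so it contributes at most $K\Delta_n$. ∎

### 4.2. Removing the jumps and cutting off $g$

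Let $\ell=\Delta_n$ for $V'(g)^n$, and $\ell=h$ for $V''(g)^n$. From now on $s$ ranges over $\{0,\ell,2\ell,\dots\}$, and the intervals $(s,s+h]$ are called *windows*. A time $t$ lies in at most $h/\ell$ windows, and in exactly $h/\ell$ if $t>h$.

With $\widehat c_s=\widehat c^{\,n}_{1+s/\Delta_n}$, both estimators read $\ell\sum_{s\le t-h}g_n(\widehat c_s)$. We compare them with
$$V^n_t=\ell\sum_{s\le t-h}g_n(\widehat c^{\,\prime}_s),\qquad\text{where}\quad\widehat c^{\,\prime}_s=\frac{Q_{s+h}-Q_s}h .$$

**Lemma 4.2.** *(a) We have $\ell\sum_{s\le T-h}|g_n(\widehat c_s)-g_n(\widehat c^{\,\prime}_s)|=o_{\mathbb P}(\sqrt{\Delta_n})$.*

*(b) If the constant $R$ bounds $\|c\|$, then $\mathbb P(\max_{s\le T-h}\|\widehat c^{\,\prime}_s\|>R+1)\to0$.*

*Proof.* (a) For $i\le T/\Delta_n$, write $x_i=\Delta_i^nX'$ and $y_i=\Delta_i^nX-x_i$, and put $e_n=\max_i\|x_i\|/u_n$. Under either (i) or (ii), we have $u_n\ge\Delta_n^\varepsilon$ for some $\varepsilon<1/2$ and all large $n$. Hence
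$$\mathbb E\,e_n^q\le K_q\Delta_n^{q(1/2-\varepsilon)-1}\to0$$
for $q$ large, and we may argue on the set $\{e_n\le1/2\}$. In case (i), $\widehat c_s=\widehat c^{\,\prime}_s$ on this set, and we are done.

In case (ii), let
$$D_i=\big\|(x_i+y_i)(x_i+y_i)^*1_{\{\|x_i+y_i\|\le u_n\}}-x_ix_i^*\big\|.$$
If $\|x_i+y_i\|\le u_n$, then $\|y_i\|\le2u_n$ and $D_i=\|y_i(x_i+y_i)^*+x_iy_i^*\|\le2u_n\|y_i\|$. Otherwise $\|y_i\|>u_n/2$ and $D_i=\|x_i\|^2\le e_n^2u_n^2$. In both cases $D_i\le4u_n(\|y_i\|\wedge u_n)$. Now $y_i$ is the sum of the jumps in the $i$th cell, and $z\mapsto z\wedge u_n$ is subadditive. Therefore
$$\sum_iD_i\le4u_n\sum_{t\le T}\big(\|\Delta X_t\|\wedge u_n\big)\le4u_n^{2-r}\sum_{t\le T}\big(\|\Delta X_t\|\wedge u_n\big)^r .$$

If $r>0$, the last sum tends to $0$ a.s. by dominated convergence. If $r=0$, there are finitely many jumps. For large $n$ they lie in distinct cells and exceed $2u_n$ in norm. Then $D_i\le e_n^2u_n^2$ for these cells, and $D_i=0$ for the others. Thus, for every $r\in[0,1)$,
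$$\sum_iD_i=o_{\mathbb P}(u_n^{2-r}).\tag{4.7}$$

Both $\widehat c_s$ and $\widehat c^{\,\prime}_s$ lie in the convex set $\{x\in\mathcal M_d^+:\|x\|\le u_n^2/\Delta_n\}$, and $u_n^2/\Delta_n\to\infty$. By (3.5), the Lipschitz constant of $g_n$ on this set is at most $K(u_n^2/\Delta_n)^{p-1}$. Each cell lies in at most $h/\ell$ windows, so $\ell\sum_s\|\widehat c_s-\widehat c^{\,\prime}_s\|\le\sum_iD_i$. By (4.7), the sum in (a) is thus
$$o_{\mathbb P}\big(u_n^{2p-r}\Delta_n^{1-p}\big).$$
This is $o_{\mathbb P}(\sqrt{\Delta_n})$, because (ii) gives $(2p-r)\varpi\ge p-\frac12$.

(b) By (4.3), $\|\widehat c^{\,\prime}_s\|\le R+\|U_{s+h}-U_s\|/\kappa$. A union bound and (4.4) with $q=6$ show that the probability is at most
$$\frac{Kh^3}{\Delta_n\kappa^6}=\frac K{k_n^3\Delta_n}\to0.\qquad∎$$

### 4.3. Proof of Theorem 3.1

By Lemma 4.2(a), it suffices to study $V^n$. Multiply $g$ by a smooth, compactly supported function equal to $1$ on the ball of radius $R+2$. This changes neither $V(g)$ nor $Z$. By Lemma 4.2(b), with probability tending to one it does not change $V^n$ on $[0,T]$. We may therefore assume that $g$, $\partial g$, $\partial^2g$ and $\gamma$ are bounded and Lipschitz.

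For $t\in[s,s+h]$, define
$$\theta^s_t=\frac{s+h-t}h,\qquad Y^s_t=\frac{Q_t-Q_s}h+\theta^s_t\,c_t .$$
The process $Y^s$ takes its values in $\mathcal M_d^+$, and goes from $c_s$ to $\widehat c^{\,\prime}_s$. By (4.3),
$$Y^s_t=\frac{U_t-U_s}\kappa+\Big(\frac1h\int_s^tc_v\,dv+\theta^s_tc_t\Big),\qquad\text{hence}\qquad dY^s=\frac1\kappa\,dU+\theta^s\,dc.\tag{4.8}$$
The term in parentheses is an average of values of $c$ on $[s,s+h]$. Thus $\|Y^s_v-c_t\|\le\rho_t$ for all $v,t\in[s,s+h]$.

Given one process $H^s$ for each window, we write
$$\overline H_t=\frac\ell h\sum_sH^s_t\,1_{\{s<t\le s+h\}}.$$
For $t>h$ this is the average over the windows containing $t$, and for $t\le h$ we have $\rho_t\ge1$. So for every bounded Lipschitz function $f$,
$$\big|\overline{f(Y)}_t-f(c_t)\big|+\big|\overline{f(\widehat c^{\,\prime})}_t-f(c_t)\big|+\big|\overline{\theta f(Y)}_t-\overline\theta_tf(c_t)\big|\le K(1\wedge\rho_t).\tag{4.9}$$

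Now consider the bounded process $G^s=g(Y^s)-\theta^sg(c)$. It equals $0$ at time $s$ and $g(\widehat c^{\,\prime}_s)$ at time $s+h$. Itô's formula and (4.8) give
$$\begin{aligned}dG^s={}&\frac1h\,g(c)\,dt+\frac1\kappa\,\partial_\alpha g(Y^s)\,dU^\alpha\\&+\frac1{2\kappa^2}\,\partial^2_{\alpha\beta}g(Y^s)\,d[U^\alpha,U^\beta]+\frac{\theta^s}\kappa\,\partial^2_{\alpha\beta}g(Y^s)\,d[U^\alpha,c^\beta]\\&+\theta^s\partial_\alpha g(Y^s_-)\,dc^\alpha-\theta^s\,dg(c)+\zeta^s\,d[c].\end{aligned}\tag{4.10}$$
Here $[c]=\sum_\alpha[c^\alpha,c^\alpha]$. The term $\zeta^s\,d[c]$ collects the second-order term coming from the continuous martingale part of $c$, and the jump terms
$$g(Y^s)-g(Y^s_-)-\partial_\alpha g(Y^s_-)\,\Delta Y^{s,\alpha}.$$
Since $\partial^2g$ is bounded and $\Delta Y^s=\theta^s\Delta c$, we can take $|\zeta^s|\le K$.

Integrate (4.10) over $(s,t\wedge(s+h)]$, sum over $s<t$, and multiply by $\ell/\sqrt{\Delta_n}=\kappa\ell/h$. On the right side, this turns each integrand $H^s$ into $\kappa\overline H$. At most $h/\ell$ windows are unfinished at time $t$, and $\overline1_t=1$ for $t>h$. Hence, uniformly in $t$ and $\omega$,
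$$\begin{aligned}\ell\sum_{s<t}G^s_{t\wedge(s+h)}&=\ell\sum_{s\le t-h}g(\widehat c^{\,\prime}_s)+O(h),\\ \int_0^t\overline1_v\,g(c_v)\,dv&=V(g)_t+O(h),\\ \int_0^t\overline{\gamma(\widehat c^{\,\prime})}_v\,dv&=\ell\sum_{s\le t-h}\gamma(\widehat c^{\,\prime}_s)+O(h).\end{aligned}$$
Since $k_n\sqrt{\Delta_n}=\kappa$, we obtain
$$\frac{V^n-V(g)}{\sqrt{\Delta_n}}=V^{n,1}+V^{n,2}+V^{n,3}+V^{n,4}+O(\kappa),\tag{4.11}$$
where
$$\begin{aligned}V^{n,1}&=\kappa\Big(\int_0^\cdot\overline{\theta\,\partial_\alpha g(Y_-)}\,dc^\alpha-\int_0^\cdot\overline\theta\,dg(c)+\int_0^\cdot\overline\zeta\,d[c]\Big),\\ V^{n,2}&=\int_0^\cdot\overline{\theta\,\partial^2_{\alpha\beta}g(Y)}\,d[U^\alpha,c^\beta],\\ V^{n,3}&=\frac1{2\kappa}\Big(\int_0^\cdot\overline{\partial^2_{\alpha\beta}g(Y)}\,d[U^\alpha,U^\beta]-\int_0^\cdot\overline{\gamma(\widehat c^{\,\prime})}\,dt\Big),\\ V^{n,4}&=\int_0^\cdot\overline{\partial_\alpha g(Y)}\,dU^\alpha .\end{aligned}$$

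Set $M^n=\int_0^\cdot\partial_\alpha g(c)\,dU^\alpha$. This process does not depend on $\ell$, so all assertions of the theorem follow from (4.11) and the next two lemmas.

**Lemma 4.3.** *The processes $V^{n,1}$, $V^{n,2}$, $V^{n,3}$ and $V^{n,4}-M^n$ tend to $0$ u.c.p.*

**Lemma 4.4.** *The processes $M^n$ converge stably in law to $Z$.*

*Proof of Lemma 4.3. The term $V^{n,1}$.* The semimartingales $c$ and $g(c)$ do not depend on $n$, their integrands are predictable and bounded by $K$, and $\kappa\to0$. So (F1) applies to the first two integrals. The third contributes at most $K\kappa[c]_T$ on $[0,T]$.

*The term $V^{n,2}$.* The Kunita–Watanabe decomposition of $N$ gives $d[W^j,c^\beta]=d[W^j,N^\beta]=a^{j\beta}\,dt$, with $\|a\|_2<\infty$. Therefore
$$d[U^{jk},c^\beta]=\big(\eta^j(\sigma a)^{k\beta}+\eta^k(\sigma a)^{j\beta}\big)\,dt .$$
So $V^{n,2}$ is a finite sum of integrals $\int_0^\cdot\overline{\theta f(Y)}\,H\eta^j\,dt$, where $f$ is bounded and Lipschitz, $H$ does not depend on $n$, and $\|H\|_2<\infty$.

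By (4.9) and (4.2), replacing $\overline{\theta f(Y)}$ with $\overline\theta f(c)$ costs at most $K\|(1\wedge\rho)H\|_2$ in the norm $\|\cdot\|_{\sup}$. This tends to $0$ by (4.5) and dominated convergence. Since $\overline\theta$ is nonrandom with values in $[0,1]$, Lemma 4.1(a) applies to what remains.

*The term $V^{n,3}$.* The density of $[U^\alpha,U^\beta]$ is bounded by $K\|\eta\|^2$. Inside the parentheses, replace the two integrands with $\partial^2_{\alpha\beta}g(c)$ and $\gamma(c)$. By (4.9), (4.2) and (4.5), this costs at most $K/\sqrt{k_n}$. Since $\gamma=\partial^2_{\alpha\beta}g\,\Sigma^{\alpha\beta}$, Lemma 4.1(b) gives the same bound for what remains. Thus
$$\|V^{n,3}\|_{\sup}\le\frac K{\kappa\sqrt{k_n}}=\frac K{\sqrt{k_n^3\Delta_n}}\to0 .$$

*The term $V^{n,4}-M^n$.* By (4.9), the squares of its drift and diffusion coefficients are at most $K\rho\|\eta\|^2$. Doob's inequality, (4.2) and (4.5) give
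$$\mathbb E\sup_{t\le T}|V^{n,4}_t-M^n_t|^2\le K\|\rho\|_2\to0.\qquad∎$$

*Proof of Lemma 4.4.* Let $\Lambda_t$ be the bounded symmetric matrix with entries $\partial_{jk}g(c_t)+\partial_{kj}g(c_t)$. By (4.3),
$$M^n=\int_0^\cdot\eta^*\Lambda b'\,dt+\int_0^\cdot(H^n)^*\,dW,\qquad H^n=\sigma^*\Lambda\eta .$$
By Lemma 4.1(a), both the drift term and $\int_0^\cdot H^n_t\,dt$ tend to $0$ u.c.p. By Lemma 4.1(b),
$$\int_0^t\|H^n_v\|^2dv=[M^n,M^n]_t=\int_0^t\partial_\alpha g(c)\,\partial_\beta g(c)\,d[U^\alpha,U^\beta]\to\int_0^t\Gamma_v\,dv$$
in probability. Now (F2) gives the lemma, and Theorem 3.1 is proved. ∎
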